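# The Minimax Regret of Federated Heterogeneous Bandits with Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents who face different $K$-armed bandits, coupled through one unknown $d$-dimensional parameter per arm. Each agent knows the distribution of its context but never sees the context itself. Lin and Moothedath state a regret bound of $\widetilde O(\sqrt{dKMT})$ for this problem. We show that if each agent keeps the same hidden context throughout, as in their formulation, no algorithm attains that bound. The minimax regret is $\sqrt{KMT\min\{M,dK\}}$ up to factors polylogarithmic in $MK$, once $d$ is at least polylogarithmic and $T$ at least polynomial in $MK$. If contexts are instead resampled in every round, or observed, we improve their bound to $O(M+\sqrt{dKMT\log K})$ and prove that the factor $\log K$ is necessary. Both upper bounds use $O(MK(d+\log T))$ communicated scalars, compared with the earlier $O(Md^2K\log T)$.

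## I. Introduction

Recommender systems, adaptive trials and resource allocators all learn from the outcomes of their own decisions. Contextual bandits model such tasks when the reward of an action depends on a context, such as a user profile. Often the context is available only through a forecast or a noisy description, so the learner knows its distribution but not its value.

In a federated system, many learners serve different users and pool their experience through a server. Huang, Wu, Yang and Shen [1] studied this problem with one fixed, observed context per agent and one unknown parameter per arm. Lin and Moothedath [2] let the contexts be unobserved. Their main theorem states that, with probability at least $1-\delta$, the algorithm Fed-PECD has regret

$$
O\Big(\frac L\ell\sqrt{dKMT\big(\log(K(\log T)/\delta)+\min\{d,\log M\}\big)}\Big)\tag{1}
$$

and communicates $O(Md^2K\log T)$ scalars. Here $\ell$ and $L$ bound the feature norms from below and above.

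We ask for the best possible guarantee. The answer depends on whether a hidden context is *persistent*, as in the reward and regret definitions of [2], or *resampled* in every round. The sub-Gaussian estimate in the appendix of [2] treats the context error accumulated over $f$ pulls as being of order $\sqrt f$. This is the right order under resampling, but a persistent context repeats the same error $f$ times. We show that the resulting gap cannot be closed by a different proof or a different algorithm.

Our contributions are as follows.

- For persistent contexts, we prove upper and lower bounds of order $\sqrt{KMT\min\{M,dK\}}$, up to polylogarithmic factors in $MK$. Thus (1) fails for every algorithm, by a factor of nearly $\sqrt K$. With fewer than about $dK$ agents, collaboration improves the minimax regret by at most a constant factor.
- For resampled or observed contexts, we remove $L/\ell$, $\min\{d,\log M\}$ and $\log\log T$ from (1). We also prove a lower bound that matches up to a constant when there are many agents. Both bounds improve on those of [1].
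- In both models, we reduce the communication cost to $O(MK(d+\log T))$.

Section II reviews earlier work and Section III defines the problem. Section IV gives the algorithms, the main theorems and the proofs of the upper bounds. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

The closest papers are [1] and [2]. For observed contexts, [1] proves an upper bound of the form (1), together with a lower bound $\Omega(\sqrt{dKMT})$ for a class of "collinearly-dependent" policies. Our lower bounds hold for all algorithms. A lower bound with a factor $\sqrt{\log K}$ is known for a shared parameter and changing action sets [3]. That result does not cover separate parameters for the arms with one fixed context per agent.

Kirschner and Krause [4] introduced bandits with context distributions. They replace each feature by its mean and treat the difference as noise, which is valid because their context is drawn afresh in each round. We use this idea for resampled contexts. Later distributed results assume fresh contexts [5] or a realizable model of observed contexts [6]. Persistent task-specific effects have been studied for Bayesian hierarchical models [7], with Bayesian rather than minimax guarantees.

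Our algorithms adapt known tools. The first uses the policy elimination method of Dudík et al. [8]. The second follows the multi-agent design and arm elimination scheme of [1], with an integer exchange argument of the kind analyzed in [9]. Its confidence levels depend on the horizon, as in MOSS [10].

The main new ingredient is the lower bound for persistent contexts. It uses a classical property of the totally skewed 1-stable law: a convex combination of independent copies is distributed as one copy shifted by the entropy of the weights. Csörgő and Simons [11] studied the analogous effect for St. Petersburg games. We use this shift to make a random linear reward imitate a nonlinear one in distribution. The final testing step is the standard one of [12]. The Gaussian smoothing in our second lower bound is familiar from analyses of Bayesian prediction, such as [13].

## III. Notations and Problem Formulation

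### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|z\|_V=\sqrt{z^\top Vz}$, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The norm $\|\cdot\|$ is Euclidean, and the norm of a polynomial is that of its coefficient vector. Equality in distribution is written $\overset d=$. Logarithms are natural, $0\log0=0$, and ties are broken toward the smallest index. All unspecified constants are absolute.

### B. Problem Formulation

There are $M$ agents and $K\ge2$ arms. Arm $a$ has an unknown parameter $\theta_a\in\mathbb R^d$, and a known map assigns a feature $\phi_{a,c}\in\mathbb R^d$ to each arm $a$ and context $c$. In round $t\in[T]$, agent $i$ pulls an arm $a_{i,t}$ and receives

$$
y_{i,t}=\langle\theta_{a_{i,t}},\phi_{a_{i,t},c_{i,t}}\rangle+\eta_{i,t}.
$$

The agent knows the law $\mu_i$ of $c_{i,t}$ but does not observe $c_{i,t}$. We consider two models.

- **Persistent contexts.** The contexts $c_i\sim\mu_i$ are drawn once, independently, and $c_{i,t}=c_i$ for all $t$.
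- **Resampled contexts.** The contexts $c_{i,t}\sim\mu_i$ are independent over $i$ and $t$.

If every $\mu_i$ is a point mass, both models reduce to the observed-context model of [1].

Let $\psi_{a,i}=\mathbb E_{c\sim\mu_i}\phi_{a,c}$. As in [2], the benchmark is the best arm given the context distribution, $a_i^\star=\arg\max_a\langle\theta_a,\psi_{a,i}\rangle$. The regret is

$$
R(T)=\sum_{i=1}^M\sum_{t=1}^T\Big(\langle\theta_{a_i^\star},\phi_{a_i^\star,c_{i,t}}\rangle-\langle\theta_{a_{i,t}},\phi_{a_{i,t},c_{i,t}}\rangle\Big).
$$

Agents exchange messages with a server without delay. The communication cost is the total number of scalars sent.

**Assumption 1.** For all $a$ and $c$, $\|\theta_a\|\le1$ and $\|\phi_{a,c}\|\le1$.

**Assumption 2.** The variables $\eta_{i,t}$ are independent of each other and of the contexts, and $\mathbb Ee^{\lambda\eta_{i,t}}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

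A bound $\|\theta_a\|\le s$ reduces to Assumption 1 after dividing rewards by $\max\{1,s\}$. We need no lower bound on the feature norms.

## IV. The Proposed Algorithms and Guarantees

### A. Federated Policy Elimination and Arm Elimination

Time is divided into $H=\lceil\log_2(T+1)\rceil$ phases. Phase $p$ has $f_p=2^{p-1}$ rounds, and the last phase is cut off at time $T$. Fix $\delta\in(0,1)$. The agents follow the same routine in both models.

> **Algorithm 1: Agent $i$**
>
> 1. Send $\{\psi_{a,i}\}_{a\in[K]}$ to the server once.
> 2. In phase $p$, receive either a distribution $(P^p_{a,i})_a$ or pull counts $(f^p_{a,i})_a$. Accordingly, draw $f_p$ arms independently from the distribution, or pull each arm the prescribed number of times.
> 3. After phase $p$, send the total reward $Y^p_{a,i}$ collected from each arm $a$ during the phase.

With persistent contexts, the realized rewards need not be linear in $\psi_{a,i}$. However, the benchmark $i\mapsto a_i^\star$ belongs to the finite class

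$$
\Pi=\big\{\,i\mapsto\arg\max_a\langle\vartheta_a,\psi_{a,i}\rangle\ :\ \vartheta_1,\dots,\vartheta_K\in\mathbb R^d\,\big\}.
$$

The server therefore eliminates policies. We identify $\pi\in\Pi$ with the array $(\mathbf 1\{\pi(i)=a\})_{a,i}$ and set

$$
\Lambda=\log\frac{4|\Pi|}\delta,\qquad \Lambda_p=\Lambda+H-p,\qquad \epsilon_p=\sqrt{\frac{K\Lambda_p}{Mf_p}},\qquad \gamma_p=\frac{\min\{1,\epsilon_p\}}K .
$$

> **Algorithm 2: Central server, persistent contexts**
>
> Start with $\Pi_1=\Pi$. In phase $p$:
>
> 1. Choose $q^p$ in the convex hull of $\Pi_p$ to maximize $\sum_{a,i}\log(q_{a,i}+\gamma_p)$.
> 2. Send $P^p_{a,i}=(q^p_{a,i}+\gamma_p)/(1+K\gamma_p)$ to agent $i$.
> 3. After the phase, compute $\hat r_p(\pi)=\frac1{Mf_p}\sum_iY^p_{\pi(i),i}/P^p_{\pi(i),i}$.
> 4. If $\epsilon_p\le1$, set $\Pi_{p+1}=\{\pi\in\Pi_p:\hat r_p(\pi)\ge\max_{\pi'\in\Pi_p}\hat r_p(\pi')-10\epsilon_p\}$. Otherwise set $\Pi_{p+1}=\Pi_p$.

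With resampled contexts, regression on the mean features is valid, and the server eliminates arms. Let $\alpha_p=2\sqrt{\log(2K/\delta)+H-p}$.

> **Algorithm 3: Central server, resampled contexts**
>
> Start with $\mathcal A_i^1=[K]$ for all $i$. In phase $p$:
>
> 1. Choose integers $f^p_{a,i}\ge0$, supported on $\mathcal A_i^p$, with $\sum_af^p_{a,i}=f_p$. Let $V_a^p=I+\sum_if^p_{a,i}\psi_{a,i}\psi_{a,i}^\top$.
> 2. While moving one pull of one agent to another of its active arms increases $\prod_a\det V_a^p$, make that move. Then send the counts.
> 3. After the phase, compute
> $$\hat\theta_a^p=(V_a^p)^{-1}\sum_iY^p_{a,i}\psi_{a,i},\qquad \hat r^p_{a,i}=\langle\hat\theta_a^p,\psi_{a,i}\rangle,$$
> $$w_i^p=\max_{a\in\mathcal A_i^p}\|\psi_{a,i}\|_{(V_a^p)^{-1}},\qquad u_i^p=(1+\alpha_p)w_i^p.$$
> 4. Set $\mathcal A_i^{p+1}=\{a\in\mathcal A_i^p:\hat r^p_{a,i}\ge\max_{b\in\mathcal A_i^p}\hat r^p_{b,i}-2u_i^p\}$.

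The agents upload mean features and per-phase reward totals. This discloses more than Fed-PECD, whose messages reveal each mean feature up to a scalar. Also, Algorithm 2 enumerates $\Pi$ and is not computationally efficient.

We now state the main results. The lower bounds use standard Gaussian noise. They apply even to a centralized learner who knows $\phi$, all $\mu_i$ and $T$, and who sees every reward.

**Theorem 1 (persistent contexts).**

*(a) For every realization of the contexts, Algorithms 1 and 2 satisfy, with probability at least $1-\delta$,*

$$
R(T)=O\Big(M+\sqrt{KMT\big(\min\{M,dK\}\log(MK)+\log(1/\delta)\big)}\Big).
$$

*With $\delta=1/2$, the same bound holds for $\mathbb ER(T)$. The communication cost is $O(MK(d+\log T))$.*

*(b) There are constants $c,C>0$ with the following property. Let $K\ge32$, $d\ge C\log^8(MK)$ and $T\ge C(MK)^3$. For every algorithm there is an instance with $\|\theta_a\|=1$ and $1/2\le\|\phi_{a,c}\|\le1$ on which*

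$$
R(T)\ge c\sqrt{KMT\min\Big\{M,\frac{dK}{\log^8(MK)}\Big\}}
$$

*holds with probability at least $1/2$, and also in expectation.*

**Theorem 2 (resampled or observed contexts).**

*(a) Algorithms 1 and 3 satisfy, with probability at least $1-\delta$,*

$$
R(T)=O\big(M+\sqrt{dKMT\log(K/\delta)}\big).
$$

*With $\delta=1/2$, the same bound holds for $\mathbb ER(T)$. The communication cost is $O(MK(d+\log T))$.*

*(b) Let $K\ge32$, $d\ge17\log K$, $M\ge dK$ and $T\ge d\log K$. For every algorithm there is an instance with point-mass context distributions and unit-norm features on which $\mathbb ER(T)=\Omega(\sqrt{dKMT\log K})$.*

The additive term $M$ pays for the first round, in which no information is available. It is dominated when $T\ge M$. The initialization in [1] and [2] already uses $MK$ pulls.

**Corollary 3.** *With persistent contexts:*

*(i) No algorithm satisfies (1) on all instances.*

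*(ii) Under the hypotheses of Theorem 1(b), if $M\le dK/\log^8(MK)$, then the minimax expected regret is $\Theta(M\sqrt{KT})$, and it is attained without communication.*

*Proof.* For (i), take $K$ large, $d=6K$, $M=dK$ and any $T\in[C(MK)^3,(MK)^4]$. With $\delta=1/4$ and $L/\ell=2$, the bound (1) is $O(\sqrt{dKMT\log K})$. Theorem 1(b) gives regret $\Omega(\sqrt{dKMT}\cdot\sqrt K/\log^4K)$ with probability at least $1/2$, a contradiction.

For (ii), the lower bound is Theorem 1(b). For the upper bound, let each agent run MOSS alone. On a 1-sub-Gaussian bandit, its expected regret against the best arm is at most $39\sqrt{KT}$ plus the sum of the gaps [14, Theorem 9.1]. Conditioning on the contexts gives $\mathbb ER(T)\le M(39\sqrt{KT}+2K)$. ∎

Part (a) of each theorem is proved in Subsection IV-B, and part (b) in Section V.

### B. Regret Analysis

Both protocols send $MdK$ scalars initially and $2MK$ per phase, which proves the communication bounds. For the regret, we state two lemmas and then sum over phases. Since $f_H\le T<2f_H$, for every $y\ge1$ we have

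$$
Te^{-(H-p)}\le2f_p,\qquad \sum_{p\le H}\sqrt{f_p(y+H-p)}=O(\sqrt{Ty}).\tag{2}
$$

In the persistent model, fix the contexts and write $r_{a,i}=\langle\theta_a,\phi_{a,c_i}\rangle\in[-1,1]$ and $r(\pi)=\frac1M\sum_ir_{\pi(i),i}$. For $p<H$, define the bad event

$$
\mathcal E_p=\{\epsilon_p\le1\text{ and }|\hat r_p(\pi)-r(\pi)|>5\epsilon_p\text{ for some }\pi\in\Pi_p\}.
$$

**Lemma 4.** *Under Algorithm 2, $\mathbb P(\mathcal E_p)\le\frac\delta2e^{-(H-p)}$.*

The proof is in Appendix B.

In the resampled model, write $\bar r_{a,i}=\langle\theta_a,\psi_{a,i}\rangle$ and define the excess error

$$
\xi_i^p=\Big(\max_{a\in\mathcal A_i^p}|\hat r^p_{a,i}-\bar r_{a,i}|-u_i^p\Big)_+ .
$$

Bounding its mean lets us avoid a union bound over agents.

**Lemma 5.** *Under Algorithm 3, for every $p<H$,*

$$
\sum_iw_i^p\le\sqrt{2dKM/f_p},\qquad \mathbb E\sum_i\xi_i^p\le\delta e^{-(H-p)}\sqrt{2dKM/f_p}.
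$$

The proof is in Appendix C.

*Proof of Theorem 1(a).* Let $\pi^\circ$ maximize $r$ over $\Pi$, and let $\Delta_p=\max_{\pi\in\Pi_p}(r(\pi^\circ)-r(\pi))\le2$. The benchmark belongs to $\Pi$, so it suffices to bound the regret against $\pi^\circ$.

Suppose none of $\mathcal E_1,\dots,\mathcal E_p$ occurs. By induction, the elimination rule gives $\pi^\circ\in\Pi_{p+1}$ and $\Delta_{p+1}\le20\epsilon_p$. The last inequality is trivial if $\epsilon_p>1$.

Let $\bar R$ be the sum over rounds of the conditional expected regret against $\pi^\circ$. Then

$$
\bar R\le2M+M\sum_{p=2}^Hf_p(\Delta_p+2\epsilon_p),\tag{3}
$$

and, if no bad event occurs,

$$
\bar R\le2M+44M\sum_{p<H}f_p\epsilon_p=O(M+\sqrt{KMT\Lambda}).\tag{4}
$$

Eq. (3) holds because $P^p$ mixes $q^p$ with the uniform distribution, giving the latter weight at most $\epsilon_p$. Eq. (4) uses $\epsilon_{p+1}\le\epsilon_p$, $f_{p+1}=2f_p$ and (2).

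By Lemma 4, (4) holds with probability at least $1-\delta/2$. The regret against $\pi^\circ$ differs from $\bar R$ by a martingale with $MT$ increments bounded by 2. By Azuma's inequality, this adds $O(\sqrt{MT\log(2/\delta)})$ with probability at least $1-\delta/2$. Lemma A.3 bounds $\Lambda$ and gives the first claim.

For the expectation, suppose $\mathcal E_p$ is the first bad event. All later policy sets are contained in $\Pi_p$, so (3) exceeds the bound in (4) by at most $MT\Delta_p$. Here $\Delta_1\le2$, and $\Delta_p\le20\epsilon_{p-1}$ for $p\ge2$. By Lemma 4 and (2), the expected excess is at most $4M+40M\sum_{p=2}^Hf_p\epsilon_{p-1}$, which has the same order as (4). ∎

*Proof of Theorem 2(a).* Fix an agent $i$ and let $b_p=\max_{a\in\mathcal A_i^p}\bar r_{a,i}$. In phase $p$, every active arm has estimation error at most $u_i^p+\xi_i^p$.

If an arm attaining $b_p$ is eliminated, the empirically best arm survives, and its estimate is larger by more than $2u_i^p$. So in all cases $b_{p+1}\ge b_p-2\xi_i^p$. Similarly, every surviving arm has mean at least $b_p-4u_i^p-2\xi_i^p$. Hence

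$$
\bar r_{a_i^\star,i}-\bar r_{a,i}\le4u_i^p+2\sum_{p'\le p}\xi_i^{p'}\qquad\text{for all }a\in\mathcal A_i^{p+1}.
$$

Summing over agents and rounds gives

$$
\sum_{i,t}(\bar r_{a_i^\star,i}-\bar r_{a_{i,t},i})\le2M+8\sum_{p<H}f_p(1+\alpha_p)\sum_iw_i^p+2T\sum_{p<H}\sum_i\xi_i^p.\tag{5}
$$

By Lemma 5 and (2), the middle term is $O(\sqrt{dKMT\log(K/\delta)})$, and the last term has mean $O(\delta\sqrt{dKMT})$. This proves the bound in expectation. By Markov's inequality, the last term is $O(\sqrt{dKMT})$ with probability at least $1-\delta/2$. Finally, $R(T)$ differs from the left side of (5) by a martingale with $MT$ increments bounded by 4, and Azuma's inequality completes the proof. ∎

## V. Lower Bounds

### A. Persistent Contexts

The mean rewards of an arm, viewed across agents, lie in a subspace of dimension at most $d$. This is what normally allows one agent to learn from another. We construct context distributions for which this structure can be detected only through contexts so rare that, with high probability, no agent draws one.

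Let $Z$ have the totally skewed 1-stable law with $\mathbb Ee^{-\lambda Z}=e^{\lambda\log\lambda}$ for $\lambda>0$. It satisfies $\mathbb P(|Z|>y)\le C_0/y$ for a constant $C_0$ (see Appendix A). A deterministic polynomial of degree four cannot vanish at many points and equal one at another. The next lemma shows that a random polynomial can do so in distribution, up to a small noise whose law is the same at all these points.

**Lemma 6.** *There is a constant $C_1\ge1$ with the following property. Let $0<\rho\le1/3$, and let $U\subset(-\rho,\rho)$ be finite. There exist $\kappa\in(0,14\rho^2]$ and a random polynomial $W$ of degree at most four such that*

$$
W(x)\overset d=\mathbf 1\{x=1\}-\kappa Z\qquad\text{for every }x\in U\cup\{1\},\tag{6}
$$

*and $\mathbb P(\|W\|>y)\le C_1/y$ for all $y>0$.*

The proof is in Appendix D.

*Proof of Theorem 1(b).*

**Step 1: parameters.** Let $D=32C_1MK$ and $\rho^2=c_0/\log(MK)$. Choose the constant $c_0$ so small that $\rho\le1/3$ and every $\kappa\in(0,14\rho^2]$ satisfies

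$$
\kappa(1+\log K)\le\tfrac1{32},\qquad \kappa\big(1+C_0\log(4D/\kappa)\big)\le\tfrac1{32}.\tag{7}
$$

Let $m=\lfloor K/2\rfloor$ and $n=\lceil4\rho^{-2}\log K\rceil$. Lemma A.2 gives unit vectors $e_0,\dots,e_m\in\mathbb R^n$ whose pairwise inner products lie in $(-\rho,\rho)$. Apply Lemma 6 with $U$ the set of these inner products, and put $\widetilde W=W\mathbf 1\{\|W\|\le D\}$. Then

$$
\mathbb P(\widetilde W\ne W)\le\frac1{32MK}.\tag{8}
$$

Let $d_0=1+n+n^2+n^3+n^4=O(\log^8(MK))$, and set

$$
G=\min\Big\{M,\ m\Big\lfloor\frac{d-1}{d_0}\Big\rfloor\Big\},\qquad B=\Big\lceil\frac Gm\Big\rceil,\qquad \epsilon=\frac1{16}\sqrt{\frac{GK}{MT}}.
$$

If $C$ is large enough, then $G=\Omega(\min\{M,dK/\log^8(MK)\})$. Also $Bd_0\le d-1$ and $B\le G\le M$.

**Step 2: the instance.** Split the agents into $G$ nonempty groups of size at most $2M/G$. Give the groups distinct names $(b,j)\in[B]\times[m]$. In $\mathbb R^d$, reserve $B$ blocks of $d_0$ coordinates and one additional coordinate.

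For a unit vector $e\in\mathbb R^n$ and a polynomial $w(x)=\sum_{k=0}^4w_kx^k$, define

$$
\Phi(e)=(1,e,e^{\otimes2},e^{\otimes3},e^{\otimes4}),\qquad \Phi_w(e)=(w_0,w_1e,\dots,w_4e^{\otimes4}).
$$

Then $\|\Phi(e)\|=\sqrt5$, $\|\Phi_w(e)\|=\|w\|$ and $\langle\Phi(e'),\Phi_w(e)\rangle=w(\langle e,e'\rangle)$.

Let $W_{a,i}$, for $a\in[K]$ and $i\in[M]$, be independent copies of $W$. The context of an agent $i$ in group $(b,j)$ is

$$
c_i=(b,j,\widetilde W_{1,i},\dots,\widetilde W_{K,i})\in\mathbb R^{5K+2}.
$$

Its feature $\phi_{a,c_i}$ equals $\epsilon\sqrt{5B}\,\Phi_{\widetilde W_{a,i}}(e_j)$ in block $b$, equals $1/2$ in the additional coordinate, and is zero elsewhere. For $C\ge80C_1^2$,

$$
\epsilon\sqrt{5B}\,D\le2\sqrt5\,C_1\sqrt{(MK)^3/T}\le\tfrac12 .
$$

So all features and mean features have norm in $[1/2,1]$.

We now draw the parameters, independently of the contexts. In each block, assign distinct arms to its groups uniformly at random, independently across blocks. Call this assignment $g$, and let $g_i$ be the arm assigned to the group of agent $i$. Put $J(a,b)=j$ if arm $a$ is assigned to group $(b,j)$, and $J(a,b)=0$ if it is assigned to no group of block $b$. Let $\theta_a$ equal $\Phi(e_{J(a,b)})/\sqrt{5B}$ in each block $b$, and zero elsewhere. Then $\|\theta_a\|=1$, and neither $\phi$ nor the $\mu_i$ depend on $g$.

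For an agent $i$ in group $(b,j)$,

$$
r_{a,i}=\epsilon\,\widetilde W_{a,i}(x_{a,i}),\qquad x_{a,i}=\langle e_j,e_{J(a,b)}\rangle.
$$

Here $x_{a,i}=1$ if $a=g_i$, and $x_{a,i}\in U$ otherwise. Define $Z_{a,i}$ by

$$
W_{a,i}(x_{a,i})=\mathbf 1\{a=g_i\}-\kappa Z_{a,i}.
$$

By (6), given any value of $g$, the $Z_{a,i}$ are independent copies of $Z$. Hence the array $(Z_{a,i})$ is independent of $g$.

**Step 3: the benchmark.** Fix $g$. If $\|W_{a,i}\|\le D$, then $|Z_{a,i}|\le(\sqrt5D+1)/\kappa\le4D/\kappa$. Therefore

$$
\mathbb E\big|r_{a,i}/\epsilon-\mathbf 1\{a=g_i\}\big|\le\mathbb P(\widetilde W\ne W)+\kappa\,\mathbb E\min\{|Z|,4D/\kappa\}\le\tfrac1{16}.\tag{9}
$$

Eq. (9) uses (7), (8) and Lemma A.1(ii). Since $\mathbb Er_{a,i}=\langle\theta_a,\psi_{a,i}\rangle$, it shows that $a_i^\star=g_i$.

**Step 4: the assigned arms are hard to find.** Let $N$ be the number of pairs $(i,t)$ with $a_{i,t}=g_i$. First run the algorithm in the untruncated experiment, where arm $a$ gives agent $i$ a unit-variance Gaussian reward with mean

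$$
\epsilon\big(\mathbf 1\{a=g_i\}-\kappa Z_{a,i}\big).
$$

Fix a group, of size $k$. Condition on the whole array $(Z_{a,i})$ and on the arms assigned to all other groups. The arm assigned to the fixed group is then uniform on a set $A$ with $|A|\ge K/2$.

Let $\mathbb P_a$ be the law of the interaction when this arm is $a$. Let $\mathbb P_0$ be its law when the term $\epsilon\mathbf 1\{a=g_i\}$ is removed for the fixed group. Let $N_a$ count the pulls of arm $a$ by that group. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\epsilon^2\mathbb E_0N_a/2$. Hence

$$
\begin{aligned}
\frac1{|A|}\sum_{a\in A}\frac{\mathbb E_aN_a}{kT}
&\le\frac1{|A|}\sum_{a\in A}\Big(\frac{\mathbb E_0N_a}{kT}+\frac\epsilon2\sqrt{\mathbb E_0N_a}\Big)\\
&\le\frac2K+\frac\epsilon2\sqrt{\frac{2kT}K}\ \le\ \frac18 .
\end{aligned}
$$

The first inequality is Pinsker's. The second uses $\sum_aN_a=kT$ and the Cauchy–Schwarz inequality. The third uses $K\ge32$ and $k\le2M/G$.

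Summing over groups gives $\mathbb EN\le MT/8$ in the untruncated experiment. By (8), the two experiments can be coupled to agree with probability at least $31/32$. In the actual instance, therefore,

$$
\mathbb EN\le\tfrac5{32}MT.\tag{10}
$$

**Step 5: the regret.** Whether or not truncation occurs, $r_{a,i}/\epsilon\le\mathbf 1\{a=g_i\}+\kappa(Z_{a,i})_-$. Thus $R(T)\ge\epsilon MT(1-X)$, where

$$
X=\frac N{MT}+\frac1M\sum_i\Big(|r_{g_i,i}/\epsilon-1|+\kappa\max_a(Z_{a,i})_-\Big)\ge0.
$$

By (7), (9), (10) and Lemma A.1(iii),

$$
\mathbb EX\le\tfrac5{32}+\tfrac1{16}+\tfrac1{32}=\tfrac14.
$$

So some fixed assignment $g$ has $\mathbb E[X\mid g]\le1/4$. On that instance $\mathbb ER(T)\ge\frac34\epsilon MT$, and Markov's inequality gives $R(T)\ge\frac12\epsilon MT$ with probability at least $1/2$. Since $\epsilon MT=\sqrt{GKMT}/16$, the theorem follows. ∎

### B. Resampled or Observed Contexts

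Let $n=\lceil16\log K\rceil$, $B=\lfloor d/n\rfloor\ge1$ and $k=\lfloor M/(BK)\rfloor\ge1$. By Lemma A.2, there are unit vectors $e_1,\dots,e_K\in\mathbb R^n$ with pairwise inner products less than $1/2$.

Split the agents into groups $(b,j)\in[B]\times[K]$, each of size between $k$ and $2k$. Reserve $B$ blocks of $n$ coordinates. For every arm, group $(b,j)$ has the deterministic feature that equals $e_j$ in block $b$ and zero elsewhere.

Draw independent uniform labels $J(a,b)\in[K]$. Let $\theta_a$ equal $\epsilon e_{J(a,b)}$ in each block $b$, and zero elsewhere, where

$$
\epsilon=\frac{\log K}{8\sqrt{2kT}}.
$$

The condition $T\ge d\log K$ gives $\|\theta_a\|^2=\epsilon^2B\le1$. Let $\mathcal H$ denote the full history of actions and rewards.

**Lemma 7.** *For every algorithm and every block $b$, the mutual information satisfies*

$$
\frac1K\sum_aI(J(a,b);\mathcal H)\le\epsilon\sqrt{2kT}=\tfrac18\log K.
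$$

The proof is in Appendix E.

*Proof of Theorem 2(b).* Fix $b$, and let $\hat a_j$ be the arm pulled most often by group $(b,j)$. Define

$$
p_a=\mathbb P(\hat a_{J(a,b)}=a),\qquad q_a=\frac1K\sum_j\mathbb P(\hat a_j=a),\qquad \bar p=\frac1K\sum_ap_a .
$$

The number $q_a$ is the value that $p_a$ would take if $J(a,b)$ were replaced by an independent copy, and $\sum_aq_a=1$. Writing $\mathrm{kl}$ for binary relative entropy, we have

$$
\bar p\log K-\log2\le\mathrm{kl}(\bar p,1/K)\le\frac1K\sum_a\mathrm{kl}(p_a,q_a)\le\tfrac18\log K.
$$

The second inequality is joint convexity. The third follows from data processing and Lemma 7. Since $K\ge32$, we obtain $\bar p\le13/40$.

Call arm $a$ *good* for group $(b,j)$ if $J(a,b)=j$. Then $K\bar p$ is the expected number of groups in the block whose most-pulled arm is good. Each group has exactly one good arm with probability $(1-1/K)^{K-1}\ge1/e$.

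If a group has exactly one good arm and it is not $\hat a_j$, then at least half of the group's pulls lose more than $\epsilon/2$. All groups have nonnegative regret. Summing over blocks,

$$
\mathbb ER(T)\ge BK\Big(\frac1e-\frac{13}{40}\Big)\frac{\epsilon kT}4=\Omega\big(BK\sqrt{kT}\log K\big).
$$

Since $BKk\ge M/2$ and $B\ge d/(34\log K)$, this is $\Omega(\sqrt{dKMT\log K})$. ∎

## VI. Conclusion

The cost of an unobserved context depends on whether it persists. With many agents, resampled contexts have minimax regret of order $\sqrt{dKMT\log K}$, the same as observed contexts. Persistent contexts raise the rate to $K\sqrt{dMT}$ up to logarithmic factors, and collaboration begins to help only at about $dK$ agents.

The logarithmic gap in Theorem 1 remains open, as do the rates for short horizons and very small dimension. Our hard context distributions are bounded but strongly skewed. It would be useful to know whether regularity such as log-concavity restores the rate $\widetilde O(\sqrt{dKMT})$ for persistent contexts.

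## Appendix

### A. Preliminaries

Let $Z$ have the stable law $S_1(\pi/2,1,0)$. Then $\mathbb Ee^{-\lambda Z}=e^{\lambda\log\lambda}$ for all $\lambda>0$ [15, Proposition 1.2.12]. Moreover, $y\,\mathbb P(|Z|>y)$ has a finite limit as $y\to\infty$ [15, Property 1.2.15]. So there is a constant $C_0$ with $\mathbb P(|Z|>y)\le C_0/y$ for all $y>0$.

**Lemma A.1.** *Let $Z_1,Z_2,\dots$ be independent copies of $Z$.*

*(i) For finitely many $b_l\ge0$ with $\sum_lb_l=1$, we have $\sum_lb_lZ_l\overset d=Z-\sum_lb_l\log b_l$.*

*(ii) For $y\ge1$, we have $\mathbb E\min\{|Z|,y\}\le1+C_0\log y$.*

*(iii) $\mathbb E\max_{a\le K}(Z_a)_-\le1+\log K$.*

*Proof.* Both sides of (i) have Laplace transform $\exp(\lambda\log\lambda+\lambda\sum_lb_l\log b_l)$ on $(0,\infty)$, and this determines the law. Part (ii) follows by integrating the tail bound. For (iii), $\mathbb Ee^{-Z}=1$ gives $\mathbb P(Z\le-y)\le e^{-y}$. The expectation is therefore at most $\int_0^\infty\min\{1,Ke^{-y}\}\,dy=1+\log K$. ∎

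**Lemma A.2.** *If $0<\rho<1$ and $n\ge4\rho^{-2}\log K$, there are $K$ unit vectors in $\mathbb R^n$ whose pairwise inner products lie in $(-\rho,\rho)$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-n\rho^2/2}\le2/K^2$. There are fewer than $K^2/2$ pairs. ∎

**Lemma A.3.** $\log|\Pi|\le2\min\{M,dK\}\log(MK)$.

*Proof.* Clearly $|\Pi|\le K^M$. A policy is also determined by the signs, in $\{-,0,+\}$, of the $N=M\binom K2$ linear forms $\langle\vartheta_a,\psi_{a,i}\rangle-\langle\vartheta_b,\psi_{b,i}\rangle$ on $\mathbb R^{dK}$.

Let $s(N,k)$ be the largest number of sign patterns of $N$ affine forms on $\mathbb R^k$. Restricting to the zero set of the last form gives $s(N,k)\le s(N-1,k)+2s(N-1,k-1)$. By induction, $s(N,k)\le(2N+1)^k$. Hence $|\Pi|\le(MK^2)^{dK}$. ∎

### B. Proof of Lemma 4

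Assume $\epsilon_p\le1$ and condition on the history before phase $p$. We drop the index $p$ from $q$, $P$ and $\gamma$. Fix $\pi\in\Pi_p$. The derivative of the design objective at $q$ in the direction $\pi-q$ is nonpositive, so

$$
\sum_i\frac1{q_{\pi(i),i}+\gamma}\le\sum_{a,i}\frac{q_{a,i}}{q_{a,i}+\gamma}\le MK.
$$

Since $K\gamma\le1$, it follows that $\sum_i1/P_{\pi(i),i}\le2MK$ and $P_{a,i}\ge\gamma/2$.

Let $y$ be a reward with mean $r\in[-1,1]$, and let $|u|\le1$. The inequality $e^s\le1+s+s^2$, valid for $s\le3/2$, gives

$$
\mathbb Ee^{uy}\le e^{ur+u^2/2}\le1+ur+3u^2.
$$

Within the phase, the variables $X_{i,t}=y_{i,t}\mathbf 1\{a_{i,t}=\pi(i)\}/P_{\pi(i),i}$ are independent. For $\lambda=\pm\gamma/2$, taking $u=\lambda/P_{\pi(i),i}$ yields

$$
\mathbb Ee^{\lambda X_{i,t}}\le\exp\big(\lambda r_{\pi(i),i}+3\lambda^2/P_{\pi(i),i}\big).
$$

Using $\gamma^2KMf_p=\Lambda_p$, we obtain

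$$
\mathbb E\exp\big(\lambda Mf_p(\hat r_p(\pi)-r(\pi))\big)\le e^{6\lambda^2KMf_p}=e^{3\Lambda_p/2}.
$$

Also $|\lambda|Mf_p\cdot5\epsilon_p=5\Lambda_p/2$. By Markov's inequality, $|\hat r_p(\pi)-r(\pi)|>5\epsilon_p$ has probability at most $2e^{-\Lambda_p}$. A union bound gives $\mathbb P(\mathcal E_p)\le2|\Pi|e^{-\Lambda_p}=\frac\delta2e^{-(H-p)}$. ∎

### C. Proof of Lemma 5

Condition on the history before phase $p$ and drop the superscript $p$. The exchange procedure stops because there are finitely many allocations.

Fix $i$, let $a$ attain the maximum defining $w_i$, and let $b$ satisfy $f_{b,i}\ge1$. If $b\ne a$, moving one pull from $b$ to $a$ multiplies the product of determinants by

$$
(1+w_i^2)\big(1-\|\psi_{b,i}\|^2_{V_b^{-1}}\big).
$$

This factor is at most one, and $w_i\le1$. Hence $\|\psi_{b,i}\|^2_{V_b^{-1}}\ge w_i^2/2$, which also holds if $b=a$. Summing over all pulls,

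$$
\frac{f_p}2\sum_iw_i^2\le\sum_{b,i}f_{b,i}\|\psi_{b,i}\|^2_{V_b^{-1}}=\sum_b\operatorname{tr}(I-V_b^{-1})\le dK.
$$

The first claim follows from the Cauchy–Schwarz inequality.

For the second claim, the errors $y_{i,t}-\bar r_{a_{i,t},i}$ within the phase are independent. They are $\sqrt2$-sub-Gaussian by Hoeffding's lemma and Assumption 2. For an active arm $a$, the difference $\hat r_{a,i}-\bar r_{a,i}$ is the sum of two terms. The first is $-\psi_{a,i}^\top V_a^{-1}\theta_a$, whose absolute value is at most $w_i$. The second is a linear combination of the errors, with squared coefficients summing to

$$
\psi_{a,i}^\top V_a^{-1}(V_a-I)V_a^{-1}\psi_{a,i}\le w_i^2.
$$

So the largest error of agent $i$ exceeds $(1+y)w_i$ with probability at most $2Ke^{-y^2/4}$. Since $\alpha_p\ge2$,

$$
\mathbb E\xi_i\le2Kw_i\int_{\alpha_p}^\infty e^{-y^2/4}\,dy\le2Kw_ie^{-\alpha_p^2/4}=\delta e^{-(H-p)}w_i.
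$$

Summing over $i$ and applying the first claim completes the proof. ∎

### D. Proof of Lemma 6

We construct nonnegative quadratics whose weighted sum is constant and whose entropy agrees with a quartic on $(-\rho,\rho)$, but not at $1$. Lemma A.1(i) then turns this entropy into a shift in distribution.

**(i) The quadratics.** For $z\in[0,2\pi]$, let

$$
\chi_z(x)=\rho^2-2\rho x\cos z+x^2,\qquad \chi_*(x)=1-x^2 .
$$

These are nonnegative on $[-1,1]$. For integers $m\ge2$, put

$$
\beta_m=\frac{(2m-1)\rho^{2m-2}}{m(m-1)},\qquad D_m(z)=\sum_{j=1}^{m-1}2j\cos(2jz),
$$

and define

$$
\nu(z)=1+\tfrac12\cos2z+\sum_{m\ge2}\beta_mD_m(z).
$$

We have $|D_m|\le m(m-1)$ and $\sum_{m\ge2}(2m-1)9^{1-m}=13/32$. So the series converges uniformly, $\nu>0$, and $\beta:=\sum_{m\ge2}\beta_m<1/4$.

The function $\nu$ has average one and is orthogonal to $\cos z$. With $\sigma=1+\rho^2$, it follows that

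$$
\frac1{2\pi}\int_0^{2\pi}\chi_z(x)\nu(z)\,dz+\chi_*(x)=\sigma.\tag{11}
$$

For $x\in[-1,1]$, define

$$
F(x)=\frac1{2\pi}\int_0^{2\pi}\chi_z(x)\log\chi_z(x)\,\nu(z)\,dz+\chi_*(x)\log\chi_*(x).\tag{12}
$$

Since $0\le\chi_z\le16/9$, we have $|F|\le2$.

**(ii) The entropy near zero.** Let $|x|<\rho$ and $v=x/\rho$. Then

$$
\chi_z(x)=\rho^2(1+v^2-2v\cos z),\qquad \log\chi_z(x)=2\log\rho-2\sum_{k\ge1}\frac{v^k\cos kz}k.
$$

Write $I_k=\frac1{2\pi}\int_0^{2\pi}\chi_z(x)\log\chi_z(x)\cos(kz)\,dz$. Orthogonality gives

$$
I_0=2(\rho^2+x^2)\log\rho+2x^2.
$$

For $k\ge2$, the identity $2\cos z\cos kz=\cos(k-1)z+\cos(k+1)z$ gives

$$
I_k=\rho^2\Big(-\frac{(1+v^2)v^k}k+\frac{v^k}{k-1}+\frac{v^{k+2}}{k+1}\Big)=\frac{\rho^2}k\Big(\frac{v^k}{k-1}-\frac{v^{k+2}}{k+1}\Big).
$$

In particular, $I_2=x^2/2-x^4/(6\rho^2)$. The contribution of $D_m$ telescopes:

$$
\beta_m\sum_{j=1}^{m-1}2jI_{2j}=\beta_m\rho^2\Big(v^2-\frac{v^{2m}}{2m-1}\Big)=\beta_mx^2-\frac{x^{2m}}{m(m-1)}.
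$$

On the other hand,

$$
\chi_*(x)\log\chi_*(x)=-x^2+\sum_{m\ge2}\frac{x^{2m}}{m(m-1)}.
$$

The two series cancel in (12). Hence $F(x)=Q(x)$ for $|x|<\rho$, where

$$
Q(x)=2(\rho^2+x^2)\log\rho+\Big(\frac54+\beta\Big)x^2-\frac{x^4}{12\rho^2}.
$$

**(iii) The entropy at one.** The inequality $y\log y\ge y-1$, together with (11) and $\chi_*(1)=0$, gives $F(1)\ge\rho^2>0$. Therefore

$$
h:=F(1)-Q(1)\ge2\log3-\frac32+\frac1{12\rho^2}\ge\frac1{12\rho^2}.\tag{13}
$$

**(iv) The random polynomial.** Let $U'=U\cup\{-1,0,1\}$. The map

$$
z\mapsto\big(\chi_z(x),\ \chi_z(x)\log\chi_z(x)\big)_{x\in U'}
$$

is continuous and takes values in a finite-dimensional space. Its mean under the probability measure $\nu(z)\,dz/(2\pi)$ is therefore a finite convex combination of its values, by Carathéodory's theorem. Adjoining $\chi_*$ with weight one, we obtain finitely many quadratics $\chi^{(l)}$, nonnegative on $[-1,1]$, and weights $\omega_l>0$ such that, for all $x\in U'$,

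$$
\sum_l\omega_l\chi^{(l)}(x)=\sigma,\qquad \sum_l\omega_l\chi^{(l)}(x)\log\chi^{(l)}(x)=F(x).
$$

With independent copies $Z_l$ of $Z$, define the random quadratic

$$
S(x)=\sum_l\omega_l\chi^{(l)}(x)\big(Z_l+\log(\omega_l/\sigma)\big).
$$

For $x\in U'$, Lemma A.1(i) with $b_l=\omega_l\chi^{(l)}(x)/\sigma$ gives

$$
S(x)\overset d=\sigma Z-F(x).\tag{14}
$$

Set $W=-(S+Q)/h$ and $\kappa=\sigma/h$. By (13), $0<\kappa\le14\rho^2$. By (14),

$$
W(x)\overset d=\frac{F(x)-Q(x)}h-\kappa Z.
$$

The fraction equals zero on $U$ and one at $x=1$. This proves (6).

**(v) The coefficients.** By (13), both $1/h$ and $\|Q\|/h$ are bounded by absolute constants. Since $S$ is quadratic, $\|S\|\le3\max_{x\in\{-1,0,1\}}|S(x)|$. Each of these three values has the law (14), with $\sigma\le10/9$ and $|F|\le2$. The tail bound for $Z$ and a union bound give $\mathbb P(\|W\|>y)\le C_1/y$ for an absolute constant $C_1$. ∎

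### E. Proof of Lemma 7

Fix $a$, $b$ and $\tau>0$. Let $\mathbb P_\theta$ be the law of $\mathcal H$ under parameters $\theta$. Let $\theta_{a,b}$ denote block $b$ of $\theta_a$, and let $\theta[z]$ be obtained by replacing that block with $z\in\mathbb R^n$.

Let $\mathbb Q$ be the mixture of $\mathbb P_{\theta[z]}$ over $z\sim\mathcal N(0,\tau^2I)$. It depends only on the collection $J'$ of labels other than $J(a,b)$. Since the labels are independent,

$$
I(J(a,b);\mathcal H)\le I(J(a,b);\mathcal H\mid J')\le\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb Q).
$$

For fixed $\theta$, compare two joint laws of $(z,\mathcal H)$. In the first, $z\sim\mathcal N(\theta_{a,b},\tau^2I)$ and $\mathcal H\sim\mathbb P_\theta$ independently. In the second, $z\sim\mathcal N(0,\tau^2I)$ and $\mathcal H\sim\mathbb P_{\theta[z]}$. Let $N_{a,b}$ count the pulls of arm $a$ by agents of block $b$. Then

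$$
\begin{aligned}
\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)
&\le\frac{\epsilon^2}{2\tau^2}+\mathbb E_{z\sim\mathcal N(\theta_{a,b},\tau^2I)}\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta[z]})\\
&=\frac{\epsilon^2}{2\tau^2}+\frac{\tau^2}2\,\mathbb E_\theta N_{a,b}.
\end{aligned}
$$

The inequality follows from data processing and the chain rule. For the equality, each pull of arm $a$ by group $(b,j)$ contributes $\langle e_j,z-\theta_{a,b}\rangle^2/2$, which has mean $\tau^2/2$. The expected pull counts are taken under $\mathbb P_\theta$ and do not depend on $z$.

Block $b$ has at most $2kK$ agents, so $\sum_aN_{a,b}\le2kKT$. Averaging over $a$ gives

$$
\frac1K\sum_aI(J(a,b);\mathcal H)\le\frac{\epsilon^2}{2\tau^2}+\tau^2kT.
$$

Choosing $\tau^2=\epsilon/\sqrt{2kT}$ proves the lemma. ∎
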